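\documentclass[a4paper,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{Modulo-Additive Test Channels for the\\ Information Bottleneck Beyond Cyclic Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rv{Y}\to\rv{X}\to\rv{W}$ be a Markov chain on finite alphabets, with $\Prob_{\rv{XY}}$ fixed. The Information Bottleneck maximizes $I(\rv{Y};\rv{W})$ under a bound on $I(\rv{X};\rv{W})$. Dikshtein and Shamai showed that a modulo-additive test channel is optimal, on an implicit set of input distributions and rates, when a symmetry of $\Prob_{\rv{Y}|\rv{X}}$ permutes the inputs cyclically. We prove that it is enough to permute \emph{balanced classes} of inputs cyclically. Balance is a condition on pairs of inputs and requires no symmetry. When the whole channel is balanced, as doubly transitive channels and block design channels are, we solve the problem explicitly: at all rates for the uniform input, and above an explicit rate for any other input. We also prove two converses for the uniform input. Hamming test channels can be optimal on an interval of rates only if the channel is balanced. A primitive symmetry group guarantees the optimality of time-shared modulo-additive test channels exactly when it contains a full cycle or is doubly transitive.
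\end{abstract}

\section{Introduction}

Let $\rv{X}$ take $n\geq2$ values with probability vector $\bv{q}$, and let $\rv{Y}$ be the output of a finite channel $T$ with input $\rv{X}$. The Information Bottleneck (IB) function \cite{TPB} is
\begin{equation}\label{eq:ib}
R_T(\bv{q},C)\triangleq\max_{\substack{\rv{Y}\to\rv{X}\to\rv{W}\\ I(\rv{X};\rv{W})\leq C}} I(\rv{Y};\rv{W}).
\end{equation}
It measures how much a rate-$C$ description of an observation can reveal about a hidden source. It is equivalent to the conditional entropy bound of Witsenhausen and Wyner \cite{WW}. Computing it is NP-hard in general \cite{BV}, so one looks for channels whose structure determines the optimal test channel.

Besides the Gaussian case \cite{CGTW}, two symmetric families are well understood. The first has a uniform binary input. A binary symmetric test channel is optimal when $T$ is binary symmetric \cite{WZ}, and more generally when $T$ is binary memoryless symmetric (BMS) \cite{CS,SSZ}. For an arbitrary binary source, Tang and Chen \cite{TC} recently proved that a binary $\rv{W}$ suffices.

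The second family consists of the $n$-ary Hamming channels, first treated by Witsenhausen \cite{Wit}. For the uniform input, the IB function was identified by Gu and Polyanskiy \cite{GP} and described completely, with its optimizers, by Benger, Asoodeh and Chen \cite{BAC}. In related work, Bristiel and Caputo \cite{BC} found the sharp entropy contraction of the channel that outputs a random $k$-subset containing its input. In all these finite examples, every permutation of the inputs is a symmetry of the channel.

Less is known under weaker symmetry. For a transitive symmetry group, optimal test channels can be built from orbits of an unspecified probability vector \cite{WW,XCW}. The main theorem of Dikshtein and Shamai \cite[Th.~2]{DS} states that if this group has order $n$, then a modulo-additive test channel is optimal on a certain set of pairs $(\bv{q},C)$. Both the set and the noise are defined through a nonconvex problem in $n-1$ variables.

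In this work we obtain the conclusion of \cite[Th.~2]{DS} under a hypothesis that includes cyclic symmetry at one extreme and channels with no symmetry at the other (Theorem~\ref{th:main}). At the second extreme, the \emph{balanced} channels, we find the noise and the IB function in an explicit region of pairs $(\bv{q},C)$, which contains all rates when $\bv{q}$ is uniform (Theorem~\ref{th:balanced}). We then show that a solution of this form on an interval of rates forces balance (Theorem~\ref{th:converse}). Finally, among groups that are primitive or of order $n$, we determine those that guarantee a modulo-additive solution (Theorem~\ref{th:groups}).

\section{Notations and Basic Properties}

Logarithms are natural and the inputs are $0,\dots,n-1$. We write $\Delta_n$ for the probability simplex, $\bv{e}_i$ for its vertices, $\bv{u}$ for its center and $h_n$ for entropy. The matrix $T$ has entries $T_{yx}=\Prob(\rv{Y}=y|\rv{X}=x)$ and columns $T_x$. Zero rows are discarded. Put
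\[
L_i(y)\triangleq\frac{T_{yi}}{(T\bv{u})_y},\qquad \ell_{\bv{p}}\triangleq\sum_i p_iL_i,
\]
so that $\sum_iL_i=n$. Expectation under $T\bv{u}$ is denoted by $\E$, and expectation given $\rv{X}=j$ by $\E_j$. Thus $\E_j[\xi]=\E[L_j\xi]$. Let
\begin{gather*}
D(\bv{p})\triangleq D(\bv{p}\|\bv{u})=\log n-h_n(\bv{p}),\\
D_T(\bv{p})\triangleq D(T\bv{p}\|T\bv{u})=\E[\ell_{\bv{p}}\log\ell_{\bv{p}}],
\end{gather*}
and $\Phi_\lambda\triangleq D_T-\lambda D$ for $\lambda\geq0$.

A test channel is a finite list of weights $w_a>0$ and posteriors $\bv{p}_a=\Prob_{\rv{X}|\rv{W}=a}$ with $\sum_aw_a\bv{p}_a=\bv{q}$. It satisfies
\begin{equation}\label{eq:mi}
\begin{aligned}
I(\rv{X};\rv{W})&=\textstyle\sum_aw_aD(\bv{p}_a)-D(\bv{q}),\\
I(\rv{Y};\rv{W})&=\textstyle\sum_aw_aD_T(\bv{p}_a)-D_T(\bv{q}).
\end{aligned}
\end{equation}
We call it \emph{optimal} if it attains \eqref{eq:ib} at $C=I(\rv{X};\rv{W})$. It is \emph{modulo-additive} with noise $\bv{p}$ if $\rv{X}=\rv{W}\oplus\rv{V}$ in $\mathbb{Z}_n$, where $\rv{V}\sim\bv{p}$ is independent of $\rv{W}$. Its posteriors are then cyclic shifts $S^a\bv{p}$. \emph{Time sharing} selects a test channel independently of $\rv{X}$ and includes the selection in $\rv{W}$. The \emph{Hamming vectors} are
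\[
\bv{v}_{i,\beta}\triangleq\beta\bv{e}_i+(1-\beta)\bv{u},\qquad 0\leq\beta\leq1.
\]

A permutation $g$ of the inputs is a \emph{symmetry} of $T$ if $T_{\Pi y,gx}=T_{yx}$ for some permutation $\Pi$ of the outputs. Symmetries preserve $\Phi_\lambda$ and form the \emph{input symmetry group}. When this group is transitive, maximizing $\Phi_\lambda$ is the same as minimizing the function $\phi(\cdot,\lambda)$ of \cite{WW,DS}. A group is \emph{doubly transitive} if it is transitive on ordered pairs of distinct inputs. It is \emph{primitive} if it is transitive and preserves no nontrivial partition of the inputs.

The maximum in \eqref{eq:ib} is attained and is concave in $C$ \cite[Th.~2.3]{WW}. The next lemma is a form of the duality in \cite[Th.~4.1]{WW}.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item A test channel whose posteriors all maximize the same $\Phi_\lambda$ is optimal.
\item A test channel attaining $R_T(\bv{u},C)$, $0<C<\log n$, maximizes $I(\rv{Y};\rv{W})-\lambda I(\rv{X};\rv{W})$ for some $\lambda\geq0$, and $I(\rv{X};\rv{W})=C$ if $\lambda>0$. If the input symmetry group is transitive, all its posteriors maximize $\Phi_\lambda$.
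\end{enumerate}
\end{lemma}

We also need the usual first-order conditions.

\begin{lemma}\label{lem:kkt}
Let $\bv{p}$ maximize $\Phi_\lambda$. If $p_j=0$, then $\Prob(\ell_{\bv{p}}=0|\rv{X}=j)\geq\lambda$. If $\bv{p}$ has no zero entry, then for all $j$,
\begin{equation}\label{eq:kkt}
\E_j\log\ell_{\bv{p}}-\lambda\log(np_j)=\Phi_\lambda(\bv{p}).
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:basic}.

\section{The Balanced Information Bottleneck}

We start with the condition that takes the place of symmetry.

\begin{definition}
A set $B$ of inputs is \emph{balanced} if, for $i,j\in B$, the law of $\big(L_i,(L_x)_{x\notin B}\big)$ given $\rv{X}=j$ depends on $(i,j)$ only through whether $i=j$. The channel is \emph{balanced} if its whole input alphabet is. That is, the law of $L_i$ given $\rv{X}=j$ depends only on whether $i=j$.
\end{definition}

A single input is always balanced. A symmetry satisfies $L_{gi}(\Pi y)=L_i(y)$, so $B$ is also balanced when the symmetries that fix every input outside $B$ are doubly transitive on $B$. We can now state the main result.

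\begin{theorem}\label{th:main}
Suppose that the inputs are partitioned into balanced classes $B_0,\dots,B_{s-1}$, and that some symmetry of $T$ maps each $B_b$ onto $B_{b+1}$, with indices modulo $s$. Label the inputs by $\mathbb{Z}_n$ so that $B_b$ is the residue class of $b$ modulo $s$.
\begin{enumerate}
\item For every $\lambda\geq0$ and every maximizer of $\Phi_\lambda$, there is a maximizer $\bv{p}^*$ of the same entropy whose restriction to each class is a multiple of a Hamming vector on that class. The modulo-additive test channel with noise $\bv{p}^*$ attains $R_T(\bv{q},C)$ whenever
\begin{equation}\label{eq:Q}
\bv{q}=\sum_aw_aS^a\bv{p}^*,\qquad C=h_n(\bv{q})-h_n(\bv{p}^*)
\end{equation}
for some $\bv{w}\in\Delta_n$.
\item For every $C\in[0,\log n]$, time sharing between two modulo-additive test channels attains $R_T(\bv{u},C)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $s=n$, part 1 is \cite[Th.~2]{DS} for a cyclic group, with the rate written as \eqref{eq:mi} requires. We will see in Section~\ref{sec:converse} that the statement in \cite{DS} needs the group to be cyclic. For $s=1$ the identity is the required symmetry, and we can say much more.

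\subsection{Balanced Channels}

Let $T$ be balanced. We call it an \emph{erasure channel} if each vector $(L_i(y))_i$ equals $n\bv{u}$ or some $n\bv{e}_i$. In that case $D_T=\theta D$ with $\theta=\Prob(L_0=n|\rv{X}=0)$, and every test channel is optimal by \eqref{eq:mi}.

For any other balanced channel, put $\ell_\beta\triangleq1-\beta+\beta L_0$ and
\[
d(\beta)\triangleq D(\bv{v}_{i,\beta}),\qquad f(\beta)\triangleq D_T(\bv{v}_{i,\beta})=\E[\ell_\beta\log\ell_\beta].
\]
Neither function depends on $i$, because all the $L_i$ have the same law under $T\bv{u}$. Extend $f/d$ to $\beta=0$ by continuity. Let $\lambda_*$ be its maximum on $[0,1]$, attained at $\beta_*$, and let $c_*\triangleq d(\beta_*)$. Define
\[
\varphi(c)\triangleq\begin{cases}\lambda_*c,&0\leq c\leq c_*,\\ f(d^{-1}(c)),&c_*\leq c\leq\log n,\end{cases}
\]
and $\pi_0\triangleq\Prob(L_0=0|\rv{X}=1)$.

\begin{lemma}\label{lem:curve}
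Let $T$ be balanced and not an erasure channel. Then $\beta_*$ is unique. It is zero if and only if $n=2$, and it is less than one if and only if $\pi_0<f(1)/\log n$. The function $\varphi$ is strictly increasing and concave, and is strictly concave on $[c_*,\log n]$.
\end{lemma}

The following inequality is the core of the paper.

\begin{proposition}\label{prop:key}
Let $T$ be balanced and not an erasure channel. Then
\[
D_T(\bv{p})\leq\varphi(D(\bv{p}))\qquad\text{for all }\bv{p}\in\Delta_n.
\]
Equality holds exactly for $\bv{p}=\bv{u}$ and for $\bv{p}=\bv{v}_{i,\beta}$ with $\beta\geq\beta_*$.
\end{proposition}

These two statements are proved in Appendices~\ref{app:curve} and~\ref{app:key}. For a Hamming channel, $D_T$ is a sum of identical functions of single coordinates, which leads to two-valued extremizers \cite{GP}. Here $D_T$ need not even be a symmetric function. We instead remove the excess mass of the largest coordinate when $D(\bv{p})\leq c_*$, and use \eqref{eq:kkt} at the smallest coordinate when $D(\bv{p})>c_*$.

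For an input distribution $\bv{q}$, let $\beta_{\bv{q}}\triangleq1-n\min_iq_i$ and
\[
c_{\bv{q}}\triangleq\begin{cases}d(\beta_{\bv{q}}),&\beta_{\bv{q}}\geq\beta_*,\\ c_*\beta_{\bv{q}}/\beta_*,&\beta_{\bv{q}}<\beta_*.\end{cases}
\]

\begin{theorem}\label{th:balanced}
Let $T$ be balanced and not an erasure channel. Let $0\leq C\leq h_n(\bv{q})$ and $c=C+D(\bv{q})$. Then
\begin{equation}\label{eq:value}
R_T(\bv{q},C)\leq\varphi(c)-D_T(\bv{q}),
\end{equation}
with equality if and only if $c\geq c_{\bv{q}}$. In particular, $R_T(\bv{u},C)=\varphi(C)$ on $[0,\log n]$. When $c\geq c_{\bv{q}}$, the maximizing test channel is unique up to renaming letters and merging those with equal posteriors:
\begin{enumerate}
\item If $c\geq c_*$, it is modulo-additive with noise $\bv{v}_{0,\beta}$, where $d(\beta)=c$.
\item If $c<c_*$, its posterior is $\bv{u}$ with probability $1-c/c_*$, and is otherwise one of the vectors $\bv{v}_{i,\beta_*}$.
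\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:exact}
For such a channel, a modulo-additive test channel with nonuniform noise and with $\rv{W}$ of full support is optimal if and only if its noise is some $\bv{v}_{i,\beta}$ with $\beta\geq\beta_*$.
\end{corollary}

The proofs are in Appendix~\ref{app:balanced}. For $n\geq3$ and $0<C<c_*$, attaining $R_T(\bv{u},C)$ thus takes $n+1$ letters. This was shown for Hamming channels in \cite{BAC}, which corrected the claim of \cite{DS} that a single modulo-additive channel suffices at all rates. Time sharing therefore cannot be removed from Theorem~\ref{th:main}.

\subsection{Examples}

\subsubsection{Doubly transitive channels}
These are balanced. Theorem~\ref{th:balanced} recovers the BMS solution \cite{CS,SSZ} and, with $f(\beta)=d(\alpha\beta)$, the solution for the Hamming channel with columns $\bv{v}_{i,\alpha}$ \cite{GP,BAC}. It also covers a binary simplex code sent over a finite BMS channel, since the affine group of the message space acts by symmetries.

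\subsubsection{Block designs}
Take a family of $k$-subsets of the inputs, $2\leq k<n$, called blocks, that covers all pairs equally often. With probability $\alpha\in(0,1]$, let $\rv{Y}$ be a uniform block containing $\rv{X}$, and otherwise a uniform block. With $\rho=k/n$,
\[
L_i=1-\alpha+(\alpha/\rho)\,\mathbf{1}\{i\in\rv{Y}\}.
\]
Since $\Prob(i\in\rv{Y}|\rv{X}=j)$ depends only on whether $i=j$, the channel is balanced, and
\[
f(\beta)=D\big(\mathrm{Ber}(\rho+(1-\rho)\alpha\beta)\,\|\,\mathrm{Ber}(\rho)\big).
\]
Hence $R_T(\bv{u},\cdot)$ depends on the design only through $n$ and $k$. Steiner triple systems without nontrivial automorphisms exist for all $n\geq15$ with $n\equiv1,3\pmod 6$ \cite{LR}. Their channels have a trivial input symmetry group, yet Theorems~\ref{th:main} and~\ref{th:balanced} apply.

For $\alpha<1$ we have $\pi_0=0$, so $\beta_*<1$. For $\alpha=1$, concavity of the logarithm gives
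\[
\pi_0=1-\frac{k-1}{n-1}\geq1-\frac{\log k}{\log n}=\frac{f(1)}{\log n}.
\]
Then $\beta_*=1$ and $R_T(\bv{u},C)=(1-\log k/\log n)\,C$. The constant found in \cite[Th.~1.1]{BC} for the family of all $k$-subsets therefore holds for every design.

\subsubsection{Circulant channels}
The translates of a cyclic difference set form a design. An example is the set of nonzero squares modulo a prime $n\equiv3\pmod4$, $n\geq7$. Let $\rv{Y}=\rv{X}\oplus\rv{Z}$, where $\rv{Z}$ is uniform on such a set with probability $\alpha$ and is otherwise uniform on $\mathbb{Z}_n$. Here \cite[Th.~2]{DS} applies but leaves the optimal noise open. By Corollary~\ref{cor:exact} that noise is a Hamming vector, although the law of $\rv{Z}$ is not.

\section{Necessary Conditions}\label{sec:converse}

The first converse makes no symmetry assumption.

\begin{theorem}\label{th:converse}
Let $T$ be any channel and let $\rv{X}$ be uniform. If the modulo-additive test channel with noise $\bv{v}_{0,\beta}$ is optimal for all $\beta$ in some nonempty open subinterval of $(0,1)$, then $T$ is balanced. If all entries of $T$ are positive, the reverse implication holds as well.
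\end{theorem}

The second converse shows that, for two classes of groups, the hypothesis of Theorem~\ref{th:main} cannot be weakened.

\begin{theorem}\label{th:groups}
Let $G$ be a transitive group of permutations of the inputs that is primitive or has order $n$. The following are equivalent.
\begin{enumerate}
\item For every channel $T$ whose input symmetry group contains $G$, and every $C\in[0,\log n]$, the value $R_T(\bv{u},C)$ is attained by time sharing between test channels that are modulo-additive in some labeling of the inputs.
\item $G$ contains an $n$-cycle or is doubly transitive.
\end{enumerate}
If 2 fails, then 1 fails for one channel with positive entries at all rates in an interval $(C_0,\log n)$.
\end{theorem}

The proofs are in Appendices~\ref{app:converse} and~\ref{app:groups}. For a noncyclic group of order $n$, the channel constructed there has input symmetry group exactly $G$. For such groups, the additive channel in \cite[Th.~2]{DS} must therefore be understood over $G$ rather than modulo $n$.

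The equivalence does not extend to all transitive groups. The wreath product $A_4\wr\mathbb{Z}_2$ on eight inputs is not doubly transitive. It has no $8$-cycle, since the square of one would act as an odd permutation on each class of four inputs. Nevertheless, it satisfies condition 1 by Theorem~\ref{th:main} with $s=2$.

\section{Outlook}

We have not determined the IB function of a balanced channel for $c<c_{\bv{q}}$, nor the optimal noise for a general circulant channel. The classification of imprimitive groups also remains open, and Theorem~\ref{th:main} gives only a sufficient condition for them.

\begin{thebibliography}{99}
\bibitem{TPB} N.~Tishby, F.~C. Pereira, and W.~Bialek, ``The information bottleneck method,'' in \emph{Proc. 37th Allerton Conf.}, 1999, pp.~368--377.
\bibitem{WW} H.~S. Witsenhausen and A.~D. Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~5, pp.~493--501, 1975.
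\bibitem{BV} R.~Bruno and U.~Vaccaro, ``The information bottleneck and the privacy funnel are NP-hard,'' arXiv:2610.22272, 2026.
\bibitem{CGTW} G.~Chechik, A.~Globerson, N.~Tishby, and Y.~Weiss, ``Information bottleneck for Gaussian variables,'' \emph{J. Mach. Learn. Res.}, vol.~6, pp.~165--188, 2005.
\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, pp.~769--772, 1973.
\bibitem{CS} N.~Chayat and S.~Shamai, ``Extension of an entropy property for binary input memoryless symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~5, pp.~1077--1079, 1989.
\bibitem{SSZ} I.~Sutskover, S.~Shamai, and J.~Ziv, ``Extremes of information combining,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1313--1325, 2005.
\bibitem{TC} D.~Tang and J.~Chen, ``On the cardinality of optimal representations in the binary-source information bottleneck,'' arXiv:2610.06627, 2026.
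\bibitem{Wit} H.~S. Witsenhausen, ``Entropy inequalities for discrete channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~5, pp.~610--616, 1974.
\bibitem{GP} Y.~Gu and Y.~Polyanskiy, ``Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems,'' arXiv:2005.05444, 2020.
\bibitem{BAC} E.~Benger, S.~Asoodeh, and J.~Chen, ``The cardinality bound on the information bottleneck representations is tight,'' in \emph{Proc. IEEE ISIT}, 2023, pp.~1478--1483.
\bibitem{BC} A.~Bristiel and P.~Caputo, ``Entropy inequalities for random walks and permutations,'' arXiv:2109.06009, 2021.
\bibitem{XCW} B.~Xie, T.~Courtade, and R.~D. Wesel, ``Optimal encoding schemes for several classes of discrete degraded broadcast channels,'' arXiv:0811.4162.
\bibitem{DS} M.~Dikshtein and S.~Shamai, ``A class of nonbinary symmetric information bottleneck problems,'' arXiv:2110.00985, 2021.
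\bibitem{LR} C.~C. Lindner and A.~Rosa, ``On the existence of automorphism free Steiner triple systems,'' \emph{J. Algebra}, vol.~34, pp.~430--443, 1975.
\bibitem{Wie} H.~Wielandt, \emph{Finite Permutation Groups}. Academic Press, 1964.
\end{thebibliography}

\appendix

\subsection{Proof of Lemmas~\ref{lem:dual} and~\ref{lem:kkt}}\label{app:basic}

By \eqref{eq:mi}, a test channel of rate at most $C$ has
\[
I(\rv{Y};\rv{W})\leq\max\Phi_\lambda-\Phi_\lambda(\bv{q})+\lambda C.
\]
Equality holds if its rate is $C$ and all its posteriors maximize $\Phi_\lambda$. This is part 1 of Lemma~\ref{lem:dual}.

For part 2, let $\lambda\geq0$ be the slope of a supporting line of $R_T(\bv{u},\cdot)$ at $C$. Every test channel for the uniform input satisfies
\[
I(\rv{Y};\rv{W})-\lambda I(\rv{X};\rv{W})\leq R_T(\bv{u},C)-\lambda C.
\]
One that attains $R_T(\bv{u},C)$ must give equality and have $\lambda(C-I(\rv{X};\rv{W}))=0$. The left side equals $\sum_aw_a\Phi_\lambda(\bv{p}_a)$. Under a transitive group, the orbit of a maximizer of $\Phi_\lambda$ averages to $\bv{u}$. The largest value of this sum is then $\max\Phi_\lambda$, which gives the last assertion.

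For Lemma~\ref{lem:kkt}, suppose $p_j=0$ and let $\bv{p}_\epsilon=(1-\epsilon)\bv{p}+\epsilon\bv{e}_j$. Only the vanishing coordinates of $\bv{p}$ and $T\bv{p}$ contribute more than $O(\epsilon)$, so
\begin{multline*}
\Phi_\lambda(\bv{p}_\epsilon)-\Phi_\lambda(\bv{p})\\
=\big(\lambda-\Prob(\ell_{\bv{p}}=0|\rv{X}=j)\big)\,\epsilon\log\tfrac1\epsilon+O(\epsilon).
\end{multline*}
This cannot be positive, which proves the first claim. At an interior maximizer the partial derivatives of $\Phi_\lambda$ agree, so the left side of \eqref{eq:kkt} does not depend on $j$. Its average with weights $p_j$ is $\Phi_\lambda(\bv{p})$.

\subsection{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

Averaging $\E_j\xi(L_0)$ over $j\neq0$ and using balance gives, for any function $\xi$,
\begin{equation}\label{eq:off}
\E_1\xi(L_0)=\E\Big[\frac{n-L_0}{n-1}\,\xi(L_0)\Big].
\end{equation}
On $[0,1)$ we have $f'=\E[(L_0-1)\log\ell_\beta]$ and
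\[
d'=\frac{n-1}{n}\log\frac{1+(n-1)\beta}{1-\beta}.
\]
Both $f$ and $d$ are strictly convex and vanish at $0$ together with their first derivatives. They are therefore strictly increasing. Define $\kappa\triangleq f''/d''$, $\sigma\triangleq f'/d'$ and
\begin{equation}\label{eq:Gamma}
\Gamma_\lambda(\beta)\triangleq\E_1\log\ell_\beta-\lambda\log(1-\beta).
\end{equation}
Substituting $f'$ and $d'$ and using \eqref{eq:off}, we find
\begin{equation}\label{eq:tangent}
\Gamma_\lambda=(f-\lambda d)-\Big(\beta+\frac1{n-1}\Big)(f'-\lambda d').
\end{equation}
Since $(\beta+\frac1{n-1})d''=\frac1{1-\beta}$, it follows that
\begin{equation}\label{eq:Gprime}
\Gamma_\lambda'(\beta)=\frac{\lambda-\kappa(\beta)}{1-\beta}.
\end{equation}
Now differentiate \eqref{eq:Gamma} directly and use $(1-\beta)(L_0-1)=L_0-\ell_\beta$. Comparison with \eqref{eq:Gprime} gives
\[
\kappa(\beta)=1-\E_1[L_0/\ell_\beta].
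\]
Thus $\kappa$ is concave and $\kappa(1^-)=\pi_0$. Concavity of this ratio of second derivatives is the observation used for binary sources in \cite{TC}. Since $T$ is not an erasure channel, $L_0$ takes a value outside $\{0,1,n\}$. By \eqref{eq:off}, it does so with positive probability given $\rv{X}=1$. Hence $\kappa$ is strictly concave.

\emph{The sign of $\kappa'(0)$.} We have $\kappa'(0)=\E_1[L_0(L_0-1)]$. Let $V_j$ be the empirical variance of the $n-1$ numbers $(L_i)_{i\neq j}$. By balance and \eqref{eq:off},
\begin{align*}
\E_jV_j&=\E_1[L_0^2]-\E\Big[L_j\Big(\frac{n-L_j}{n-1}\Big)^2\Big]\\
&=\E_1\Big[L_0^2-L_0\frac{n-L_0}{n-1}\Big]=\frac{n}{n-1}\,\kappa'(0).
\end{align*}
So $\kappa'(0)\geq0$, with equality for $n=2$. Suppose that $n\geq3$ and $\kappa'(0)=0$. Whenever $L_j(y)>0$, the remaining $L_i(y)$ are then equal. An output with two positive coordinates thus has all coordinates equal, and $T$ is an erasure channel. Hence $\kappa'(0)>0$ for $n\geq3$.

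\emph{The maximizer.} The ratio $f(\beta)/d(\beta)$ is the average of $\kappa(t)$ over $(0,\beta)$ with the positive weight $(\beta-t)d''(t)$. For $n=2$, $\kappa$ is strictly decreasing, so the unique maximizer is $\beta_*=0$ and $\lambda_*=\kappa(0)$.

For $n\geq3$ we get $\kappa(0)<\lambda_*<\sup\kappa$. So $\{\kappa>\lambda_*\}$ is an interval $(a,b)$ with $0<a<b\leq1$. The function $f-\lambda_*d$ is nonpositive. It is strictly concave on $[0,a]$, hence negative on $(0,a]$. It is convex on $[a,b]$, hence negative on $[a,b)$. It is strictly concave on $[b,1]$, so it has at most one zero there. Thus $\beta_*$ is unique and $\beta_*\geq b>0$.

\emph{The shape of $\varphi$.} If $\beta_*=1$, then $\varphi$ is linear with positive slope. Otherwise, for every $n$, we have $f'(\beta_*)=\lambda_*d'(\beta_*)$ and $\kappa(\beta_*)\leq\lambda_*$, and $\kappa$ is strictly decreasing on $[\beta_*,1)$. Integrating $f''=\kappa d''$ from $\beta_*$ gives
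\begin{equation}\label{eq:slope}
\sigma(\beta)>\kappa(\beta)\geq\kappa(\gamma)>\pi_0,\qquad\beta_*<\beta\leq\gamma<1.
\end{equation}
Hence $\sigma'=(\kappa-\sigma)d''/d'<0$ on $(\beta_*,1)$. There $\varphi'(d(\beta))=\sigma(\beta)$, and $\sigma(\beta_*^+)=\lambda_*$. The claims on $\varphi$ follow.

Finally, $d'\to\infty$ at $1$, so $\sigma(1^-)=\pi_0$ by l'H\^opital's rule. If $\pi_0<f(1)/\log n$, then $(f/d)'=(\sigma-f/d)d'/d$ is negative near $1$, so $\beta_*<1$. Conversely, if $\beta_*<1$, then $\varphi$ is concave and not linear. Its final slope $\pi_0$ is then smaller than its average slope $f(1)/\log n$.

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:key}

The listed vectors give equality by the definition of $\varphi$. For $n=2$ they exhaust $\Delta_2$, so assume $n\geq3$. Then $c_*>0$.

\emph{Step 1: the range $D(\bv{p})\leq c_*$.} Let $\bv{p}\neq\bv{u}$ and let $p_i$ be its largest coordinate. Write
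\[
\bv{p}=\beta\bv{e}_i+(1-\beta)\bv{r},\qquad \bv{r}\in\Delta_n,\quad r_i=1/n,
\]
with $\beta\in(0,1]$, taking $\bv{r}=\bv{u}$ if $\beta=1$. We claim that
\begin{align}
D(\bv{p})&=d(\beta)+(1-\beta)D(\bv{r}),\label{eq:chain}\\
D_T(\bv{p})&\leq f(\beta)+(1-\beta)D_T(\bv{r}).\label{eq:chainT}
\end{align}
Both are clear for $\beta=1$. For $\beta<1$, put $\bv{v}=\bv{v}_{i,\beta}$, so that $v_i=p_i$. Then $\sum_jp_j\log(nv_j)=d(\beta)$ and $D(\bv{p}\|\bv{v})=(1-\beta)D(\bv{r})$, which gives \eqref{eq:chain}. Next,
\[
D_T(\bv{p})=D(T\bv{p}\|T\bv{v})+\sum_jp_j\,\E_j\log(1-\beta+\beta L_i).
\]
By balance, the sum depends on $\bv{p}$ only through $p_i$. We may therefore replace $\bv{p}$ by $\bv{v}$ in it, and it equals $f(\beta)$. The distributions $T\bv{p}$ and $T\bv{v}$ share the component $\beta T_i$. Joint convexity of divergence gives $D(T\bv{p}\|T\bv{v})\leq(1-\beta)D_T(\bv{r})$, and \eqref{eq:chainT} follows. Consequently,
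\begin{equation}\label{eq:contract}
\Phi_{\lambda_*}(\bv{p})\leq f(\beta)-\lambda_*d(\beta)+(1-\beta)\Phi_{\lambda_*}(\bv{r}).
\end{equation}

Suppose that $M=\max\Phi_{\lambda_*}$ is positive. A maximizer then differs from $\bv{u}$, and \eqref{eq:contract} gives $M\leq(1-\beta)M$, which is impossible. Hence $D_T\leq\lambda_*D$ everywhere.

If equality holds at $\bv{p}\neq\bv{u}$, then \eqref{eq:contract} forces $\beta=\beta_*$. If also $D(\bv{p})\leq c_*$, then \eqref{eq:chain} forces $\bv{p}=\bv{v}_{i,\beta_*}$. This proves the proposition for $D(\bv{p})\leq c_*$.

\emph{Step 2: the smallest coordinate.} Let $\lambda>\pi_0$ and let $\bv{p}\neq\bv{u}$ maximize $\Phi_\lambda$. If $p_j=0$, choose $i$ with $p_i>0$. Then
\[
\Prob(\ell_{\bv{p}}=0|\rv{X}=j)\leq\Prob(L_i=0|\rv{X}=j)=\pi_0<\lambda,
\]
contrary to Lemma~\ref{lem:kkt}. So $\bv{p}$ has no zero entry.

Let $p_j$ be its smallest coordinate and put $\gamma=1-np_j\in(0,1)$. Then $\bv{p}$ is the convex combination
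\begin{equation}\label{eq:mix}
\bv{p}=\sum_{i\neq j}\frac{p_i-p_j}{\gamma}\,\bv{v}_{i,\gamma}.
\end{equation}
Only indices $i\neq j$ occur. Concavity of the logarithm and balance therefore give $\E_j\log\ell_{\bv{p}}\geq\E_1\log\ell_\gamma$. By \eqref{eq:kkt} and the convexity of $D$,
\begin{equation}\label{eq:floor}
\Phi_\lambda(\bv{p})\geq\Gamma_\lambda(\gamma),\qquad D(\bv{p})\leq d(\gamma).
\end{equation}
As $D$ is strictly convex, \eqref{eq:mix} shows that $D(\bv{p})=d(\gamma)$ only if $\bv{p}$ is one of the $\bv{v}_{i,\gamma}$.

\emph{Step 3: the range $D(\bv{p})>c_*$.} Let
\[
\delta\triangleq\max_{D(\bv{p})\geq c_*}\frac{D_T(\bv{p})-\varphi(D(\bv{p}))}{D(\bv{p})}.
\]
The ratio vanishes when $D(\bv{p})=\log n$, that is, at the vertices. So $\delta\geq0$. By Step 1 it is nonpositive when $D(\bv{p})=c_*$. It therefore suffices to prove the following: if $\delta$ is attained at $\bv{p}$ with $D(\bv{p})=d(\beta)$ and $\beta_*<\beta<1$, then $\delta=0$ and $\bv{p}=\bv{v}_{i,\beta}$ for some $i$.

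Write $\sigma=\sigma(\beta)=\varphi'(d(\beta))$ and $\lambda=\sigma+\delta$. By Step 1 and the definition of $\delta$, we have $D_T\leq\varphi(D)+\delta D$ on all of $\Delta_n$. Concavity of $\varphi$ gives, for every $\bv{r}\in\Delta_n$,
\begin{align*}
\Phi_\lambda(\bv{r})&\leq\varphi(D(\bv{r}))-\sigma D(\bv{r})\\
&\leq f(\beta)-\sigma d(\beta)=\Phi_\lambda(\bv{p}).
\end{align*}
Thus $\bv{p}$ maximizes $\Phi_\lambda$, and $\Phi_\lambda(\bv{p})=\Gamma_\sigma(\beta)$ by \eqref{eq:tangent}.

By \eqref{eq:slope} and \eqref{eq:Gprime}, $\lambda>\pi_0$ and $\Gamma_\lambda$ is strictly increasing on $[\beta,1)$. Step 2 applies, and the second inequality in \eqref{eq:floor} gives $\gamma\geq\beta$. The first then gives
\[
\Gamma_\sigma(\beta)\geq\Gamma_\lambda(\gamma)\geq\Gamma_\lambda(\beta)=\Gamma_\sigma(\beta)+\delta\log\frac1{1-\beta}.
\]
Hence $\delta=0$ and $\gamma=\beta$. Now $D(\bv{p})=d(\gamma)$, so $\bv{p}=\bv{v}_{i,\beta}$ for some $i$.

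\subsection{Proof of Theorem~\ref{th:balanced} and Corollary~\ref{cor:exact}}\label{app:balanced}

By \eqref{eq:mi}, Proposition~\ref{prop:key} and Lemma~\ref{lem:curve}, a test channel of rate at most $C$ satisfies
\begin{align*}
I(\rv{Y};\rv{W})+D_T(\bv{q})&\leq\textstyle\sum_aw_a\varphi(D(\bv{p}_a))\\
&\leq\varphi\big(\textstyle\sum_aw_aD(\bv{p}_a)\big)\leq\varphi(c).
\end{align*}
This is \eqref{eq:value}. Equality holds exactly when each $\bv{p}_a$ is an equality case of the proposition, $\varphi$ is affine on the interval spanned by the numbers $D(\bv{p}_a)$, and these numbers have mean $c$.

For $c\geq c_*$ this forces $D(\bv{p}_a)=c$ for every $a$. For $c<c_*$ it forces $D(\bv{p}_a)\in\{0,c_*\}$, with total weight $c/c_*$ on $c_*$. These are the two test channels in the statement.

Such a test channel has input distribution $t\bv{w}+(1-t)\bv{u}$, where $\bv{w}\in\Delta_n$ lists the relative weights of its Hamming posteriors. Here $t=d^{-1}(c)$ in the first case and $t=\beta_*c/c_*$ in the second. This distribution can equal $\bv{q}$ if and only if $t\geq\beta_{\bv{q}}$, that is, $c\geq c_{\bv{q}}$. For $t>0$ the vector $\bv{w}$ is then determined, and for $t=0$ every posterior is $\bv{u}$. Since the maximum in \eqref{eq:ib} is attained, the theorem follows. So does the sufficiency in the corollary.

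For necessity, take an optimal modulo-additive test channel with noise $\bv{p}\neq\bv{u}$. Split the law of $\rv{W}$ as $\epsilon\bv{u}+(1-\epsilon)\bv{w}'$ with $\epsilon>0$. The first part is a test channel for the uniform input, of rate $D(\bv{p})$. It must be optimal, for otherwise replacing it by an optimal one would keep $\bv{q}$ and the rate and increase $I(\rv{Y};\rv{W})$. None of its posteriors is $\bv{u}$, so case 1 of the theorem applies.

\subsection{Proof of the Main Result}\label{app:main}

\emph{Reduction to one class.} Let $B$ be a balanced class with $|B|\geq2$, and let $\bv{p}$ give it mass $\mu>0$. For a probability vector $\bv{r}$ on $B$, let $\bv{p}[\bv{r}]$ equal $\mu\bv{r}$ on $B$ and $\bv{p}$ elsewhere. Then $T\bv{p}[\bv{r}]=\tilde T\bv{r}$, where $\tilde T$ is the channel with columns
\[
\tilde T_i=\mu T_i+\sum_{x\notin B}p_xT_x,\qquad i\in B.
\]
We show that $\tilde T$ is balanced. Put
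\[
\Lambda=(L_x)_{x\notin B},\quad A=\sum_{x\notin B}p_xL_x,\quad\bar L=\frac1{|B|}\sum_{i\in B}L_i.
\]
Both $A$ and $\bar L$ are functions of $\Lambda$, because $\sum_xL_x=n$. For any function $\xi$, the quantity
\[
\E[\bar L\,\xi(L_i,\Lambda)]=\frac1{|B|}\sum_{j\in B}\E_j\xi(L_i,\Lambda)
\]
does not depend on $i\in B$. Also, $L_i=0$ wherever $\bar L=0$. Hence the law of $(L_i,\Lambda)$ under $T\bv{u}$ does not depend on $i\in B$.

The likelihood ratios of $\tilde T$ are $\tilde L_i=(\mu L_i+A)/(\mu\bar L+A)$. The mean of $\xi(\tilde L_i)$ under $\tilde T_j$ is
\[
\mu\,\E_j\xi(\tilde L_i)+\E[A\,\xi(\tilde L_i)].
\]
The first term depends only on whether $i=j$, and the second depends on neither index. Thus $\tilde T$ is balanced.

Let $D$ and $D_{\tilde T}$ on $B$ refer to the uniform distribution on $B$. We have
\[
D_T(\bv{p}[\bv{r}])=D_{\tilde T}(\bv{r})+\E\big[\ell_{\bv{p}[\bv{r}]}\log(\mu\bar L+A)\big].
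\]
The last term does not depend on $\bv{r}$, since $\Lambda$ has the same law given $\rv{X}=j$ for all $j\in B$. Likewise, $D(\bv{p}[\bv{r}])-\mu D(\bv{r})$ does not depend on $\bv{r}$. Therefore
\begin{equation}\label{eq:local}
\Phi_\lambda(\bv{p}[\bv{r}])=D_{\tilde T}(\bv{r})-\lambda\mu D(\bv{r})+\mathrm{const}.
\end{equation}

\emph{Part 1.} Let $\bv{p}=\bv{p}[\bv{r}]$ maximize $\Phi_\lambda$. If $\tilde T$ is an erasure channel, replace $\bv{r}$ by a Hamming vector of the same entropy. This changes neither $D(\bv{p})$ nor $\Phi_\lambda(\bv{p})$.

If $\tilde T$ is not an erasure channel, then $\bv{r}$ is already a Hamming vector. Otherwise, by Proposition~\ref{prop:key}, the point $(D(\bv{r}),D_{\tilde T}(\bv{r}))$ would lie strictly below a convex combination of the corresponding points of Hamming vectors. One of those vectors would then give a larger value in \eqref{eq:local}.

Treating the classes in turn, we obtain a maximizer $\bv{p}^*$ of the same entropy. On each $B_b$ it equals $\mu_b$ times a Hamming vector with some parameter $\beta_b$. We put $\beta_b=0$ for a singleton or a class of mass zero.

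By \eqref{eq:local} and the balance of $\tilde T$, moving the peak of a Hamming vector within its class leaves $\Phi_\lambda$ unchanged. On vectors of this form, $\Phi_\lambda$ thus depends only on the sequence $(\mu_b,\beta_b)_b$. The shift $S$ and the given symmetry both preserve this form and rotate the sequence by one place. The symmetry preserves $\Phi_\lambda$, so $S$ does too on these vectors. Every $S^a\bv{p}^*$ is therefore a maximizer, and Lemma~\ref{lem:dual} gives optimality on the set \eqref{eq:Q}.

\emph{Part 2.} For $C=0$ take uniform noise, and for $C=\log n$ take $\rv{W}=\rv{X}$. For other $C$, consider the upper boundary of the convex hull of the compact set $\{(D(\bv{p}),D_T(\bv{p})):\bv{p}\in\Delta_n\}$. It is concave. It is also nondecreasing, because the convex function $D_T$ is largest at a vertex. So it has a supporting line of slope $\lambda\geq0$ at $C$.

The boundary point above $C$ is a convex combination of two points of the set that lie on this line. Both come from maximizers of $\Phi_\lambda$. Apply part 1 to each, with uniform $\rv{W}$, and time share with the same coefficients. The resulting test channel has rate $C$ and is optimal by Lemma~\ref{lem:dual}.

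\subsection{Proof of Theorem~\ref{th:converse}}\label{app:converse}

Fix $\beta$ in the interval. By Lemma~\ref{lem:dual}, the test channel maximizes $\sum_iw_i\Phi_\lambda(\bv{p}_i)$ for some $\lambda$, among test channels for the uniform input. All its joint probabilities $\Prob(\rv{X}=j,\rv{W}=i)$ are positive. The derivative of the objective in this joint probability is
\[
\E_j\log(1-\beta+\beta L_i)-\lambda\log\big(n(\bv{v}_{i,\beta})_j\big).
\]
Only the sums over $i$ are constrained, so the derivative does not depend on $i$. Thus, for $i\neq j$,
\begin{multline*}
\E_j\log(1-\beta+\beta L_j)-\E_j\log(1-\beta+\beta L_i)\\
=\lambda\log\frac{1+(n-1)\beta}{1-\beta}.
\end{multline*}
The left side is therefore the same for all pairs $i\neq j$, on an interval of values of $\beta$. It is analytic on $(-\frac1{n-1},1)$, so its Taylor coefficients at $0$ are also the same for all pairs.

Let $\nu_{ji}$ be the law of $L_i$ given $\rv{X}=j$. Up to nonzero factors, these coefficients are the moments $\int(x-1)^r\,\mathrm{d}(\nu_{jj}-\nu_{ji})$, $r\geq1$. The measures have finite support and equal mass. Hence the signed measure $\zeta=\nu_{jj}-\nu_{ji}$ does not depend on the pair $i\neq j$.

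The law of $L_i$ under $T\bv{u}$ is then
\[
\frac1n\sum_j\nu_{ji}=\frac1n\Big(\sum_j\nu_{jj}-(n-1)\zeta\Big)\triangleq\nu,
\]
which does not depend on $i$. It follows that $\nu_{ii}(\mathrm{d}x)=x\,\nu(\mathrm{d}x)$ does not depend on $i$. In turn, $\nu_{ji}=\nu_{jj}-\zeta$ does not depend on the pair $i\neq j$. So $T$ is balanced.

Conversely, let $T$ be balanced with positive entries. If it is an erasure channel, every test channel is optimal. Otherwise $\pi_0=0<f(1)$, so $\beta_*<1$, and Theorem~\ref{th:balanced} gives the interval $(\beta_*,1)$.

\subsection{Proof of Theorem~\ref{th:groups}}\label{app:groups}

Condition 2 implies condition 1 by Theorem~\ref{th:main}, with $s=n$ or $s=1$. For the converse we construct a channel whose divergences distinguish the orbits of $G$ on pairs.

\emph{The channel.} Number the orbits of $G$ on ordered pairs of distinct inputs by $1,2,\dots$. Let $a(x,y)$ be the number of the orbit of $(x,y)$, scaled so that $\sum_{y\neq x}a(x,y)=1$. By transitivity, one scale works for all $x$. Put
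\[
T_{xx}=\epsilon,\qquad T_{yx}=(1-\epsilon)a(x,y)\quad(y\neq x).
\]
Every element of $G$ is a symmetry of $T$. For $i\neq j$ and $\epsilon\to0$,
\[
D(T_j\|T_i)=a(j,i)\log(1/\epsilon)+O(1).
\]
Fix $\epsilon>0$ so small that these divergences are positive and differ between different orbits.

\emph{High rates.} Suppose that time-shared modulo-additive test channels attain $R_T(\bv{u},C_t)$ for a sequence of rates $C_t<\log n$ tending to $\log n$. By Lemma~\ref{lem:dual}, their posteriors maximize $\Phi_{\lambda_t}$ for some $\lambda_t\geq0$.

The columns of $T$ are distinct, so strict convexity of divergence shows that only vertices maximize $\Phi_0=D_T$. Since $C_t<\log n$, we get $\lambda_t>0$, and the rate equals $C_t$. As $T$ is positive, Lemma~\ref{lem:kkt} shows that no posterior has a zero entry.

One of the time-shared channels has noise $\bv{p}_t$ with $D(\bv{p}_t)\geq C_t$. Pass to a subsequence on which its labeling is fixed, and translate the noise so that $\bv{p}_t\to\bv{e}_0$. For large $t$, input $i$ has probability below $1/n$ under every shift except $S^i\bv{p}_t$. The input is uniform, so all $n$ shifts occur as posteriors.

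Apply \eqref{eq:kkt} to $S^i\bv{p}_t$ at the coordinates $i$ and $i\oplus j$:
\[
\lambda_t\log\frac{(\bv{p}_t)_0}{(\bv{p}_t)_j}=\E_i\log\ell_{S^i\bv{p}_t}-\E_{i\oplus j}\log\ell_{S^i\bv{p}_t}.
\]
The left side does not depend on $i$. The right side tends to $\E_i\log L_i-\E_{i\oplus j}\log L_i$. This limit equals $D(T_{i\oplus j}\|T_i)$, because $\E_x\log L_x=D_T(\bv{e}_x)$ is the same for all $x$. So the $n$-cycle $S$ preserves all divergences between columns, and hence every orbit of $G$ on pairs.

\emph{The group.} Let $\bar G$ be the group of all permutations that preserve each of these orbits. It contains $G$, $S$ and every symmetry of $T$.

If $|G|=n$, each orbit contains exactly one pair $(0,j)$. Only the identity of $\bar G$ then fixes $0$, so $\bar G=G$. Thus $G$ is the full input symmetry group of $T$, and it contains the $n$-cycle $S$.

If $G$ is primitive and $n$ is prime, then $n$ divides $|G|$, and $G$ contains an $n$-cycle by Cauchy's theorem.

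If $G$ is primitive and $n$ is composite, we use Schur's theorem \cite[Th.~25.3]{Wie}: a primitive group of composite degree $n$ that contains an $n$-cycle is doubly transitive. The group $\bar G$ is primitive because it contains $G$, so the theorem applies to it. There is then only one orbit on pairs of distinct inputs, and $G$ is doubly transitive.

In every case condition 2 holds. If it fails, no such sequence $C_t$ exists, which is the last assertion of the theorem.

\end{document}
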